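# The cost of the coordinate stopping test in derivative-free Augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free Augmented Lagrangian method of Diniz-Ehrhardt, Martínez and Pedroso accepts any box-constrained subproblem solver, provided that no coordinate step of some length $t\le\delta$ improves the returned point. We determine the worst-case number of evaluations that this test requires of the best possible solver. For smooth functions in fixed dimension $n\ge2$, it is of order $\delta^{1-n}$ for deterministic solvers and, if $n\ge4$, of order $\delta^{-n/2}$ for randomized ones, even with exact derivatives. If improvements up to $t^\alpha$, $\alpha\ge2$, are ignored, the deterministic order remains $\delta^{1-n}$ exactly when $\alpha\ge n+1$. The lower bounds for the exact test extend to all uniformly positive spanning sets of directions. For continuous convex functions, in contrast, a randomized method finds a point that is optimal on the entire $\delta$-mesh through it, after $O(n^2\log n\,\log(n/\delta))$ expected comparisons. Only evaluations are counted.

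**Mathematical subject classification:** 90C56, 90C30, 90C60.

**Key words:** Augmented Lagrangian, derivative-free optimization, stopping criteria, oracle complexity, lower bounds.

## 1 Introduction

A derivative-free method for constrained optimization must decide, from function values alone, when a subproblem has been solved. Diniz-Ehrhardt, Martínez and Pedroso [6] proposed a simple rule for the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0,\ x\in\Omega, \tag{1}$$

where $\Omega$ is a box. Their Algorithm 2, called here the DMP algorithm, follows [2] and works with

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big). \tag{2}$$

At outer iteration $k$, with tolerance $\varepsilon_k$ and $F=L_{\rho_k}(\cdot,\bar\lambda^k,\bar\mu^k)$, it requires a step $0<\delta_k\le\min\{\varepsilon_k/\rho_k,\varepsilon_k\}$ and a point $x^k\in\Omega$ such that

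$$x^k\pm\delta_ke^i\in\Omega\ \Rightarrow\ F(x^k\pm\delta_ke^i)\ge F(x^k),\qquad i=1,\dots,n. \tag{3}$$

If the gradients are Lipschitz, feasible limit points that satisfy the CPLD constraint qualification are KKT points [6, Theorem 2].

The appeal of (3) is that the solver is arbitrary. In [6] the existence of $x^k$ is proved by minimizing $F$ over a mesh. In the experiments, the answer of BOBYQA or Nelder-Mead is improved on a mesh until (3) holds. The cost of this is not estimated. For the derivative-based method there are complexity bounds in which the exponent of the tolerance does not depend on $n$ [4], and one may hope that a good solver would give the DMP algorithm a similar bound. We will show that no solver does.

We take $\Omega=[0,1]^n$ and $n\ge2$. Given $\delta>0$ and $\theta\ge0$, *problem* $P(\delta,\theta)$ consists of finding $x\in\Omega$ and $t\in(0,\delta]$ such that

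$$x\pm te^i\in\Omega\ \Rightarrow\ F(x\pm te^i)\ge F(x)-\theta t^2,\qquad i=1,\dots,n. \tag{4}$$

Condition (3) is the case $\theta=0$. As in [6], the solver chooses both the point and the step. We prove three results.

- For smooth $F$ and fixed $n$, the best deterministic method for $P(\delta,0)$ needs order $\delta^{1-n}$ evaluations. For $n\ge4$ the best randomized method needs order $\delta^{-n/2}$. For $0\le\theta\le1$, the deterministic order is $\delta^{1-n}$ if and only if $\theta=O(\delta^{n-1})$.
- For $\theta=0$ the same lower bounds hold if the solver may replace the coordinate steps by any uniformly positive spanning set, all of whose points are tested.
- For continuous convex $F$, an expected number $O(n^2\log n\,\log(n/\delta))$ of comparisons gives a point $x$ that minimizes $F$ on $\Omega\cap(x+\delta\mathbb Z^n)$.

If $x$ is confined to a fixed mesh and $t$ is its spacing, $P(\delta,0)$ is local search on a grid. The exponents $n-1$ and $n/2$ come from that theory, due to Llewellyn, Tovey and Trick [16], Aldous [1] and Zhang [21]. It does not apply directly to (3), because a smooth interpolant of a hard grid function may pass the test at saddles and other points off the mesh. Moreover, leaving the mesh can help enormously. Convex minimization on a prescribed mesh needs a number of oracle calls exponential in $n$ [3], whereas our third result is polynomial.

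Discrete problems have been embedded in smooth functions to bound the cost of finding $\varepsilon$-stationary points [5, 10, 19]. Bounds of that kind cannot grow faster than $\varepsilon^{-2}$. Complexity analyses of direct search [7, 20] concern particular algorithms, mostly with sufficient decrease. We know of no earlier lower bound for (3) that covers every solver. The threshold for $\theta$ also needs a refinement of the adversary of [16], in which the range of the function is of the same order as the number of queries.

Section 2 fixes the model and proves this refinement. Section 3 treats the coordinate test, Section 4 other sets of directions, and Section 5 convex subproblems. Section 6 discusses consequences and remaining gaps.

**Notation**

- $\|\cdot\|$ is the Euclidean norm, and $e^1,\dots,e^n$ are the coordinate vectors.
- $y_+=\max\{y,0\}$, componentwise.
- $G_N=\{0,\dots,N-1\}^n$, $N\ge2$, is the grid graph, with edges between points at distance one.
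- $\mathcal F$ is the class of $C^\infty$ functions on $\mathbb R^n$ with $|F|$, $\|\nabla F\|$ and $\|\nabla^2F\|$ bounded by 1.
- Implied constants may depend on $n$, except in Section 5, where they are absolute.

## 2 Preliminary results

In the lower bounds, a *call* at $x\in\mathbb R^n$ returns the value of $F$ and all its derivatives at $x$. A method makes calls adaptively and then gives an answer, which need not be an evaluated point. Its *cost* is the largest number of calls over the class of functions. A randomized method must be correct with probability at least $2/3$ for each function. Our upper bounds use only function values in $\Omega$.

A vertex of $G_N$ is a *local minimum* of $\phi:G_N\to\mathbb N$ if no neighbor has a smaller value. We will use the following result.

**Theorem A** (Zhang [21]). *For fixed $n\ge4$ and each $N$ there is a finite family of functions $\phi:G_N\to\mathbb N$ on which every randomized algorithm for finding a local minimum needs at least $cN^{n/2}$ queries, where $c=c(n)>0$.*

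For deterministic algorithms we need to control the range of $\phi$. We first bound the diameters of the pieces into which the queries can cut the grid. The detour argument below is in the style of Timár [18].

**Lemma 1.** *Let $R\subset G_N$ with $|R|\le N^{n-1}/(4n)$. For a component $S$ of $G_N\setminus R$, let $\partial S$ be the set of vertices of $R$ adjacent to $S$, and let $\operatorname{diam}S$ be its graph diameter. Then one component $U$ has at least $3N^n/4$ vertices, and*

$$\operatorname{diam}U\le nN+8n^2|R|,\qquad \operatorname{diam}S\le9n^2|\partial S|\quad\text{for } S\ne U.$$

**Proof.** Join two independent uniform vertices by correcting their coordinates one at a time, in order. Each of the $n$ legs contains a given vertex with probability at most $N^{1-n}$. So the path avoids $R$ with probability at least $3/4$. Hence $\sum_S(|S|/N^n)^2\ge3/4$, which gives $U$.

Let $x\ne y$ lie in a component $S$. Take a path $\gamma$ joining them in $S$ and a shortest path $\gamma_0$ joining them in $G_N$. Add edge sets modulo 2. The cycle $\gamma+\gamma_0$ is a sum of unit squares. Write it as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ collects the squares with all vertices in $S$. The edge set

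$$\gamma+\Sigma_1=\gamma_0+\Sigma_2$$

has odd degree exactly at $x$ and $y$, so it contains a path between them. By the left side, its edges lie in $S$. By the right side, each edge belongs to $\gamma_0$ or to a square with a vertex in $\partial S$. A vertex lies in at most $2n^2$ squares. Therefore

$$\operatorname{dist}_S(x,y)\le\|x-y\|_1+8n^2|\partial S|,$$

which proves the bound for $U$.

Now let $S\ne U$. No slice $\{z\in G_N: z_i=j\}$ is contained in $S$. Otherwise $S$ would contain every line parallel to $e^i$ that misses $R$, and so more than half of the vertices. Slices are connected, so each slice that meets $S$ meets $\partial S$. Thus $|x_i-y_i|\le|\partial S|$ for every $i$, and the second bound follows. □

**Lemma 2.** *Let $T=7n^2N^{n-1}$. No deterministic algorithm finds a local minimum of every $\phi:G_N\to\{0,\dots,T\}$ with at most $N^{n-1}/(4n)$ queries.*

**Proof.** The adversary keeps a set $R$, initially empty, the large component $U$ of $G_N\setminus R$, and a level $\ell$, initially $T$. Values have been assigned exactly on $G_N\setminus U$, and all are at least $\ell$. The invariant is that each vertex outside $U$ has a neighbor that lies in $U$ or has a smaller assigned value.

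A query outside $U$ receives its assigned value. A query $v\in U$ is added to $R$. Then $U\setminus\{v\}$ splits into the new large component and some small components, all adjacent to $v$. Let $D$ be the largest diameter of these small components, with $D=0$ if there are none. Set $\phi(v)=\ell-D-2$. On each small component $S$, set

$$\phi(y)=\phi(v)+\operatorname{dist}_{S\cup\{v\}}(y,v).$$

Finally replace $\ell$ by $\phi(v)$. The new values are smaller than all the old ones, so the invariant persists.

When the algorithm answers, choose $z^*\in U$ different from its answer, and set

$$\phi(y)=\ell-1-\operatorname{diam}U+\operatorname{dist}_U(y,z^*),\qquad y\in U.$$

By the invariant, $z^*$ is the only local minimum, so the answer is wrong.

It remains to check that $\phi\ge0$. The small components are disjoint, and each vertex of $R$ is adjacent to at most $2n$ of them. By Lemma 1,

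$$T-\min\phi\le(2+18n^3+8n^2)|R|+nN+1\le7n^2N^{n-1}.\qquad\square$$

## 3 Cost of the coordinate test

We now turn a grid function into a smooth function that fails the test, for every sufficiently short step, away from the discrete local minima. Fix three $C^\infty$ functions on $\mathbb R$ with the following properties.

- The function $s$ equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. Its derivative is positive on $(1/3,2/3)$, symmetric about $1/2$, and nondecreasing up to $1/2$.
- The function $\chi$ is even and nonincreasing on $[0,\infty)$. It equals 1 on $[0,0.1]$ and 0 on $[0.2,\infty)$.
- The function $\psi\ge0$ vanishes outside $[-0.2,0.45]$ and is nondecreasing up to $0.4$. It satisfies $\psi'\ge5$ on $[-0.1,0.4]$.

Put $q(\tau)=\sin^2\pi\tau$ and $w(\tau)=1-s(|\tau|)$. Choose $A$ such that $As'\ge5+|\psi'|$ on $[0.4,0.5]$.

Let $\phi:G_N\to\{0,\dots,T\}$, $T\ge1$. If $z$ is not a local minimum, let $d_z$ be the first vector $\pm e^i$, in a fixed order, with $z+d_z\in G_N$ and $\phi(z+d_z)<\phi(z)$. Define

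$$W_\phi(x)=A\sum_{z}\phi(z)\prod_jw(x_j-z_j)+\sum_jq(x_j)-\sum_z\psi\big(d_z^T(x-z)\big)\prod_{j:\,e^j\perp d_z}\chi(x_j-z_j), \tag{5}$$

where the last sum omits the local minima. The first term interpolates $A\phi$. The second attracts each coordinate to the integers. The third digs a *trench* from each vertex toward a better neighbor.

**Lemma 3.** *The function $W_\phi$ has the following properties.*

1. *It and its derivatives of orders one and two are $O(T)$.*
2. *Near any given point, it is determined by at most $2^{n+1}$ adaptive queries to $\phi$.*
3. *Let $x\in[0,N-1]^n$ have a nearest vertex $z$ that is not a local minimum, and let $0<t\le0.01$. Then some point $x\pm te^i$ of $[0,N-1]^n$ has value at most $W_\phi(x)-t^2$.*

**Proof.** Near a given point, the first sum involves at most $2^n$ vertices. Each trench is supported within sup-distance $0.45$ of its vertex, so at most one is involved, and $2n$ further queries determine its direction. This proves items 1 and 2.

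For item 3, note that

$$q(\tau)-q(\tau-t)=\sin(\pi t)\sin(\pi(2\tau-t))\ge4t^2\qquad\text{for } 0.1\le\tau\le0.5. \tag{6}$$

Write $\xi=d_z^T(x-z)$, and call the coordinates orthogonal to $d_z$ *lateral*. Trenches of other vertices vanish at $x$ and at all the points $x\pm te^i$. We consider three cases.

*Case 1: $-0.25\le\xi\le0.47$, and $|x_j-z_j|<0.1$ for all lateral $j$.* Along the direction $d_z$ the function is, up to a constant,

$$A\big(\phi(z+d_z)-\phi(z)\big)s(\xi)+q(\xi)-\psi(\xi).$$

The coefficient of $s$ is at most $-A$. The derivative is at most $-1$ on $[-0.25,0.48]$, for the following reasons:

- on $[-0.25,-0.1]$ we have $q'\le-1$ and $\psi'\ge0$;
- on $[-0.1,0.4]$ we have $q'\le\pi$ and $\psi'\ge5$;
- on $[0.4,0.48]$ we use the choice of $A$.

So the feasible step $td_z$ gains at least $t$.

*Case 2: $-0.25\le\xi\le0.47$, all lateral $|x_j-z_j|$ are at most $0.25$, and one of them is at least $0.1$.* Move that coordinate toward $z_j$ by $t$. The first term of (5) is unchanged and the third does not increase. By (6), the second decreases by at least $4t^2$.

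*Case 3: neither of the above.* Then no trench is present at $x$ or at $x\pm te^i$, and some coordinate $x_j$ has fractional part $\tau\in[0.25,0.75]$. Both steps along $e^j$ are feasible. Along this line the function is, up to a constant, $u(\tau)=Bs(\tau)+q(\tau)$ for some real $B$. Reflecting $\tau$ about $1/2$ if necessary, we may assume $B\ge0$.

If $\tau\le0.5$, step to the left and use (6). If $\tau\ge0.7$, step to the right, where $s$ is constant, and use the reflection of (6). If $0.5<\tau<0.7$, then $s'(\tau+v)\le s'(\tau-v)$ for $v\ge0$, so

$$u(\tau+t)+u(\tau-t)-2u(\tau)\le2\cos(2\pi\tau)\sin^2(\pi t)\le-2t^2.$$

One of the two steps therefore gains at least $t^2$. □

**Theorem 1.** *There is $c=c(n)>0$ such that the following hold for $0<\delta\le c$ and $0\le\theta\le c$.*

1. *Every deterministic method for $P(\delta,\theta)$ on $\mathcal F$ has cost at least $c\min\{\delta^{1-n},\theta^{-1}\}$.*
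2. *If $n\ge4$, every randomized method for $P(\delta,0)$ on $\mathcal F$ has cost at least $c\,\delta^{-n/2}$.*

*Moreover, for every $\delta\le0.01$ the deterministic cost of $P(\delta,0)$ exceeds $(200\delta)^{1-n}/(16n)$.*

**Proof.** Let $(N-1)\delta\le0.01$. By Lemma 3, there is $C=C(n)$ such that

$$F_\phi(x)=\frac{W_\phi((N-1)x)}{CT(N-1)^2}$$

belongs to $\mathcal F$ for all $\phi:G_N\to\{0,\dots,T\}$. Suppose that $\theta<1/(CT)$. If $(x,t)$ solves $P(\delta,\theta)$ for $F_\phi$, then by Lemma 3 any vertex nearest to $(N-1)x$ is a local minimum of $\phi$. Thus a method of cost $m$ gives a local search algorithm with at most $2^{n+1}m$ queries.

Take $T=7n^2N^{n-1}$. Lemma 2 gives $m>N^{n-1}/(n2^{n+3})$. For the largest $N$ allowed by our two conditions, $N^{n-1}$ is of order $\min\{\delta^{1-n},\theta^{-1}\}$. This proves item 1. If $\theta=0$ we can take $N=1+\lfloor1/(100\delta)\rfloor$, which gives the explicit bound. For item 2, keep this $N$ and let $T$ bound the family of Theorem A. □

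The next algorithm shows that the order $\delta^{1-n}$ and the threshold $\theta\approx\delta^{n-1}$ are sharp. It combines the bisection of [16] with the "cut and flow" idea of [5].

**Algorithm 1 (Bisection with coordinate polls)**

**Step 1.** *Initialization.*

Let $B$ be the mesh $\Omega\cap\delta\mathbb Z^n$ and choose $x\in B$.

**Step 2.** *Sample a layer.*

Let $\nu$ be the number of points on a longest side of $B$, and let $H$ be a middle layer of $B$ orthogonal to that side. Set

$$a=\max\big\{1,\lfloor(\theta\nu^{n-1})^{1/(n+1)}\rfloor\big\}.$$

In each direction of $H$, keep every $a$-th index, starting from the first, together with the last one. Evaluate $F$ on the resulting net. Replace $x$ by the best net point if that point is better.

**Step 3.** *Poll.*

Set $J=1$ if $a=1$, and $J=\lceil na^2/(8\theta)\rceil$ otherwise. Repeat $J$ times: if (4) holds with $t=\delta$, stop; otherwise move $x$ to a neighbor that violates (4).

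**Step 4.** *Discard a half.*

Replace $B$ by the part of $B\setminus H$ that contains $x$, and go to Step 2.

**Theorem 2.** *Let $0<\delta\le1/2$ and $0\le\theta\le1$, and let $\nabla F$ be 1-Lipschitz on $\Omega$. Then Algorithm 1 solves $P(\delta,\theta)$ with*

$$O\Big(\min\big\{\delta^{1-n},\ (\theta\delta^2)^{-(n-1)/(n+1)}\big\}\Big)$$

*function values.*

**Proof.** We claim that $x\in B$, and that $F(x)<F(y)$ for every mesh point $y\notin B$ adjacent to $B$. Steps 2 and 3 preserve this, since they decrease $F(x)$ and a poll can leave $B$ only through such a point $y$.

Each $y\in H$ is the mean of a random net point $Y$ with $\mathbb E\|Y-y\|^2\le na^2\delta^2/4$, obtained by rounding its coordinates. Hence $\mathbb E F(Y)\le F(y)+na^2\delta^2/8$. So the best net value exceeds $\min_HF$ by at most $na^2\delta^2/8$, and equals $\min_HF$ if $a=1$. After $J$ moves we therefore have $F(x)<\min_HF$. Step 4 is then well defined and preserves the claim. Since $B$ cannot become empty, the algorithm stops.

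One round uses at most $(2+\nu/a)^{n-1}+2nJ$ values. By the choice of $a$, this is

$$O\big(\min\{\nu^{n-1},(\nu^2/\theta)^{(n-1)/(n+1)}\}\big).$$

Initially $\nu\le1+1/\delta$, and $\nu$ is at least halved in every $n$ rounds. Summing the geometric series gives the result. □

**Corollary 1.** *Fix $n\ge2$ and let $\delta\to0$. On $\mathcal F$:*

1. *for $\theta=\theta(\delta)\in[0,1]$, the optimal deterministic cost of $P(\delta,\theta)$ is of order $\delta^{1-n}$ if and only if $\theta=O(\delta^{n-1})$;*
2. *if $\theta t^2$ in (4) is replaced by $t^\alpha$, $\alpha\ge2$, that cost is of order $\delta^{1-n}$ if and only if $\alpha\ge n+1$;*
3. *for $n\ge4$, the optimal randomized cost of $P(\delta,0)$ is of order $\delta^{-n/2}$.*

**Proof.** The second quantity in Theorem 2 equals $\delta^{1-n}(\delta^{n-1}/\theta)^{(n-1)/(n+1)}$. Together with Theorem 1, this gives item 1. For item 2 take $\theta=\delta^{\alpha-2}$. Then $t^\alpha\le\theta t^2$ for $t\le\delta$, with equality at $t=\delta$.

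The upper bound in item 3 is the argument of Aldous [1]. Start coordinate search at the best of $\lceil\delta^{-n/2}\rceil$ random mesh points. The number of moves is at most the number of better mesh points, whose expectation is $O(\delta^{-n/2})$. Markov's inequality finishes the proof. □

**Corollary 2.** *Fix a deterministic implementation of the DMP algorithm, with any subproblem solver, and let $0<\varepsilon\le0.01$. There is $F\in\mathcal F$ such that, on the problem*

$$\text{Minimize } F(x_1,\dots,x_n)\ \text{ subject to }\ x_{n+1}=1/2,\ x\in[0,1]^{n+1},$$

*more than $(200\varepsilon)^{1-n}/(16n)$ evaluations precede the completion of any outer iteration with $\varepsilon_k\le\varepsilon$.*

**Proof.** Here (2) is $F$ plus a known function of $x_{n+1}$. So $\delta_k$ and the first $n$ coordinates of $x^k$ solve $P(\varepsilon,0)$, and Theorem 1 applies. □

This problem satisfies the hypotheses of [6, Theorem 2], and the active constraint gradients are linearly independent at every feasible point.

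## 4 Lower bounds for arbitrary polling directions

One could try to avoid Theorem 1 by testing other directions. Let $0<\kappa<1$. A *$\kappa$-poll of size $t$* is a finite set $D$ of vectors of norm at most $t$ whose convex hull contains the ball of radius $\kappa t$ about the origin. Any orthogonal basis of vectors of length $t$, with their negatives, is an example with $\kappa=1/\sqrt n$.

**Theorem 3.** *Consider the functions $F\in\mathcal F$ that attain their minimum over $\mathbb R^n$ in the interior of $\Omega$. Suppose that a method returns $x\in\Omega$ and a $\kappa$-poll $D$ of size at most $\delta$, both of its own choice, such that $F(x+d)\ge F(x)$ for all $d\in D$. There is $c=c(n,\kappa)>0$ such that, for $\delta\le c$, its cost is at least $c\,\delta^{1-n}$ if it is deterministic. If it is randomized and $n\ge4$, its cost is at least $c\,\delta^{-n/2}$.*

**Proof.** Let $R=\sqrt{n+1/2}$. Choose $r\in(0,1/8]$ so that no distance between integer points lies in $[R-4r,R+4r]$. Put $t_0=\kappa r/\sqrt n$ and $M=8n^2/(\kappa r)^2$.

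Let $\Psi(u)=e^{-\beta/u}$ for $u>0$, and $\Psi(u)=0$ otherwise. For $\beta$ large, $\Psi''\ge M\Psi'$ on $(-\infty,R^2]$. Consequently,

$$\Psi(u+\eta)\ge\Psi(u)+\Psi'(u)\big(\eta+\tfrac M2\eta_+^2\big)\qquad\text{whenever } u,\ u+\eta\le R^2. \tag{7}$$

Given $\phi:G_N\to\mathbb N$, number the vertices by $\iota(z)\in\{0,\dots,N^n-1\}$ and define

$$b(y)=\Psi(R^2-\|y\|^2),\qquad Z(x)=\sum_{z\in G_N}K^{-N^n\phi(z)-\iota(z)}\,b(x-z),$$

where $K=K(n,\kappa)$ is large. Let $x\in[-1/2,N-1/2]^n$ and let $D$ be a $\kappa$-poll of size $t\le t_0$. We claim that $Z(x+d)>Z(x)$ for some $d\in D$, unless $x$ is within distance $r$ of a local minimum of $\phi$.

*Suppose first that $x$ is at distance at least $r$ from every vertex.* Write each of the $2n$ points $\pm\kappa te^i$ as a convex combination of $D$. Choose one combination uniformly, and then $d\in D$ according to its weights. Thus $\mathbb E d=0$.

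For $\|y\|\ge r$ put $\eta=-2y^Td-\|d\|^2$, so that $\mathbb E\eta\ge-t^2$. For one of the $2n$ combinations, the conditional mean of $\eta$ is at least

$$2r\kappa t/\sqrt n-t^2\ge r\kappa t/\sqrt n.$$

By Jensen's inequality, $\mathbb E\eta_+^2\ge(r\kappa t)^2/(2n^2)$. Then (7) gives

$$\mathbb E\,b(y+d)\ge b(y)+t^2\,\Psi'(R^2-\|y\|^2).$$

Apply this with $y=x-z$ for every vertex $z$. Some vertex is closer to $x$ than $R$, so $\mathbb E Z(x+d)>Z(x)$.

*Suppose now that $\|x-z\|<r$, where $z$ is not a local minimum.* At $x$ and $x+d$, the only nonzero terms come from the vertices within distance $R-4r$ of $z$. These include the neighbors of $z$. Let $z'$ have the largest weight among them. Then $z'\ne z$, and $1/2\le\|x-z'\|\le R-3r$.

Choose $d\in D$ with $d^T(z'-x)\ge\kappa t\|z'-x\|$. This step decreases the squared distance to $z'$ by at least $\kappa t-t^2\ge\kappa t/2$. Hence it increases $b(\cdot-z')$ by at least $c_1t$, with $c_1=c_1(n,\kappa)>0$. The other terms are bounded in number, are Lipschitz, and have weights smaller by a factor of at least $K$. For $K$ large, $Z(x+d)>Z(x)$. The claim is proved.

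Take $N=\lfloor t_0/\delta\rfloor$ and

$$F(x)=-\sigma Z\big(Nx-\tfrac12(1,\dots,1)^T\big),$$

with $\sigma>0$ independent of $\phi$ and so small that $F\in\mathcal F$. Projection onto $[0,N-1]^n$ does not decrease $Z$, so $F$ attains its minimum in the interior of $\Omega$. Each call needs $O(1)$ values of $\phi$, and each correct answer reveals a local minimum. Lemma 2 and Theorem A complete the proof. □

## 5 Convex subproblems

If $f$ and the components of $g$ are convex and $h$ is affine, then (2) is convex. Passing the exact test still does not follow from minimizing $F$ to a prescribed accuracy, because the values at neighboring points can be arbitrarily close. We will nevertheless obtain a polynomial bound, with no Lipschitz or growth constant in it.

We use three facts about a convex body $K$ of dimension $k$.

- In suitable affine coordinates, its centroid is the origin and it lies between the centered balls of radii 1 and $k$ [12].
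- A half-space with the centroid on its boundary contains at least a fraction $1/e$ of its volume [9].
- If $V$ is a subspace of dimension $j$ and $P$ is the orthogonal projection along $V$, then for every $y$ [17]

$$\operatorname{vol}_j(K\cap(y+V))\ \operatorname{vol}_{k-j}(PK)\le\binom kj\operatorname{vol}_kK. \tag{8}$$

The next lemma adapts the separation routine of Lee, Sidford and Vempala [15] to a level set. Its answer is always correct, and only the number of comparisons is random.

**Lemma 4.** *Let $F$ be convex and continuous on $\Omega$. Let $K\subset\Omega$ be compact and convex, with dimension $k\ge1$ and centroid $c$. With $O(k\log2k)$ expected comparisons one can do one of the following:*

1. *establish that $c$ minimizes $F$ on $\Omega\cap\operatorname{aff}K$;*
2. *find a closed half-space $H\supset\{y\in K:F(y)\le F(c)\}$ with $\operatorname{vol}_k(K\cap H)\le\frac34\operatorname{vol}_kK$.*

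**Proof.** Use the coordinates above, so that $c=0$, and put $r=1/(32k)$. Let $y^0$ have the largest value among the points $\pm re^i$. If $F(0)\ge F(y^0)$, convexity makes $F$ constant on their convex hull, and item 1 holds.

Otherwise let $S=\{y\in K:F(y)\le F(y^0)\}$, and let $\gamma(y)=\inf\{\alpha>0:y\in\alpha S\}$ be its gauge. The set $S$ contains the ball of radius $r/\sqrt k$, so $\gamma$ is convex and Lipschitz with constant $\Lambda=\sqrt k/r$. Also $\gamma(y^0)=1$, since $F(0)<F(y^0)$. Near $y^0$, bisection computes $\gamma$ to any fixed inverse polynomial accuracy in $2k$ with $O(\log2k)$ comparisons.

Choose $y$ uniformly in the cube with center $y^0$ and half-side $a=r/(2k)$. Let $D_i^+$ and $D_i^-$ be the forward and backward difference quotients of $\gamma$ at $y$ along $e^i$, with step $t=a/(8k^2\Lambda)$. Every subgradient $v$ at $y$ satisfies $D_i^-\le v_i\le D_i^+$.

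Integration along $e^i$ telescopes and gives $\mathbb E(D_i^+-D_i^-)\le\Lambda t/a=1/(8k^2)$. So $\sum_i(D_i^+-D_i^-)\le1/(4k)$ with probability at least $1/2$. Compute all the quotients with error at most $1/(8k^2)$. Accept $y$ if the computed sum is at most $1/(2k)$, and otherwise draw again. The expected number of trials is at most two. On acceptance, the vector $\hat v$ of computed forward quotients satisfies $\|\hat v-v\|\le1/k$.

We have $v^Ty=\gamma(y)\ge1/2$ and $\|y\|\le3r/2$. Hence $\|v\|\ge1/(3r)$ and $\|\hat v\|\ge1/(4r)$. For $y'\in S$ we have $v^Ty'\le\gamma(y')\le1$, and so $\hat v^Ty'\le2$. With $u=\hat v/\|\hat v\|$, it follows that

$$S\subset H=\{y':u^Ty'\le1/(4k)\}.$$

Finally, the homothety with center $u\in K$ and ratio $1-1/(4k)$ maps $\{y'\in K:u^Ty'>0\}$ into $K\setminus H$. So the discarded fraction of the volume is at least $(1-1/(4k))^k/e>1/4$. □

The algorithm alternates cuts with reductions of dimension. Cutting planes and lattices are combined in a related way in [8, 11], to find minimizers that are assumed to be rational. Here nothing is assumed about the minimizers, and it is the position of the mesh that adapts.

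**Algorithm 2 (Minimization on a freely translated mesh)**

**Step 1.** *Initialization.*

Set $V=\mathbb R^n$ and $K=\Omega$, and choose $x\in\Omega$.

**Step 2.** *Reduce the dimension.*

While the span $V'$ of $\delta\mathbb Z^n\cap(K-K)$ differs from $V$, set $V\leftarrow V'$ and $K\leftarrow K\cap(x+V)$. If $V=\{0\}$, stop.

**Step 3.** *Cut.*

Apply Lemma 4 to $K$, and set $x\leftarrow c$ if $F(c)\le F(x)$. If item 1 occurred, stop. Otherwise set $K\leftarrow K\cap H$ and go to Step 2.

**Theorem 4.** *Let $F$ be convex and continuous on $\Omega$, and let $0<\delta\le1/2$. With probability one, Algorithm 2 stops at a point $x$ that minimizes $F$ on $\Omega\cap(x+\delta\mathbb Z^n)$. In particular, $(x,\delta)$ solves $P(\delta,0)$. The expected number of comparisons is $O(n^2\log n\,\log(n/\delta))$.*

**Proof.** Let $S=\{y\in\Omega:F(y)\le F(x)\}$ for the current $x$. Two properties hold throughout:

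- (a) $S\cap(x+V)\subset K\subset x+V$;
- (b) if $y\in S\cap(x+V)$, $y'\in S$ and $y'-y\in\delta\mathbb Z^n$, then $y'-y\in V$.

They hold initially. Step 3 preserves them by Lemma 4, because $S$ shrinks and $x+V$ is unchanged. Step 2 clearly preserves (a). It preserves (b) because the old properties place $y$ and $y'$ in $K$, so that $y'-y\in V'$.

By (b), a point better than $x$ on the mesh through $x$ would lie in $x+V$. Both stopping rules exclude this, so the answer is correct.

To count the cuts, we first note a consequence of (8), applied inductively with $j=1$. If a $k$-dimensional convex body has chords that are $k$ independent vectors of a lattice $\Gamma$ of rank $k$, then its volume is at least $\det\Gamma/k!$.

At the beginning of Step 3 put

$$k=\dim V,\qquad\Gamma=V\cap\delta\mathbb Z^n,\qquad\Pi=\frac{k!\operatorname{vol}_kK}{\det\Gamma}.$$

By Step 2 and the preceding observation, $\Pi\ge1$. Initially $\Pi=n!\,\delta^{-n}$. If $V$ is unchanged at the next execution of Step 3, then $\Pi$ has been multiplied by at most $3/4$.

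Suppose instead that the next execution has a subspace $V'$ of dimension $j<k$, a lattice $\Gamma'$ and a body $K'\subset K\cap(x+V')$. Let $P$ be the projection along $V'$. The lattice $P\Gamma$ has determinant $\det\Gamma/\det\Gamma'$, and $PK$ has $k-j$ independent chords in it. Hence

$$\operatorname{vol}_{k-j}(PK)\ge\frac{\det\Gamma}{(k-j)!\,\det\Gamma'}.$$

Inserting this in (8) gives $j!\operatorname{vol}_jK'/\det\Gamma'\le\Pi$. So a reduction of dimension never increases $\Pi$.

Step 3 is therefore executed at most $n+\log_{4/3}(n!\,\delta^{-n})=O(n\log(n/\delta))$ times. Lemma 4 bounds the expected cost of each execution. □

For convex problems, then, an outer iteration of the DMP algorithm can be completed at a cost that depends only logarithmically on $\rho_k/\varepsilon_k$. The returned point is even a mesh minimizer, as in the existence proof of [6].

## 6 Final remarks

The convergence theorem of [6] cannot be strengthened to an evaluation bound with a dimension-independent exponent on smooth nonconvex problems, whichever solver is employed. The obstacle is the exactness of the test. Our hard functions have small gradients everywhere, so the lower bounds measure the cost of certifying stationarity by (3), rather than the cost of reaching it.

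The familiar remedy is sufficient decrease [14, 20]. If $\nabla F$ is $M\rho_k$-Lipschitz, (4) implies

$$\pm\partial_iF(x)\ge-(M\rho_k/2+\theta)\,t$$

for each feasible step. With $\theta=\rho_k$ and $t=\delta_k$, the right side is of order $\varepsilon_k$, which is all that the proof of [6, Theorem 2] extracts from (3). Coordinate search meets this relaxed test within $1+(\max_\Omega F-\min_\Omega F)/(\theta\delta_k^2)$ polls. Corollary 1 shows that the relaxation must have some size: for deterministic solvers, ignoring improvements of order $t^{n+1}$ gives no gain in order.

Several questions remain open here. For a tolerance $t^\alpha$ with $2<\alpha<n+1$, our lower and upper exponents, $\alpha-2$ and $\alpha(n-1)/(n+1)$, do not match. The randomized lower bounds are stated only for $n\ge4$. In the convex case we have not bounded the arithmetic work, which includes centroids and lattice computations. The factor $n^2$ in Theorem 4 agrees with a recent near-quadratic lower bound for deterministic convex minimization from function values [13], but we do not claim that it is optimal for the test.
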